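\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\newcommand{\mb}[1]{\mathbf{#1}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}
\title{Solar Ramps under Local Voltage Regulation\\
in Linearized Three-Phase Feeders:\\
From Monotone to NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When inverters regulate their own voltages, the operator must still decide how much output to accept from a solar plant so that all voltages settle within their band. This one-variable problem is studied under the linearized three-phase model, for feeders built from a single line type. Consider a balanced plant and transposed lines whose mutual resistance $r_m$ and reactance $x_m$ are non-negative and smaller than the self terms. If $x_m\geq\sqrt3\,r_m$, no voltage decreases as the output grows, each inverter crosses its reactive range at most once, and bisection finds the largest admissible output. If $x_m<\sqrt3\,r_m$, this fails already on an unbranched feeder of $N$ equal lines with the plant at the first bus. For suitable inverter limits and fixed injections, one inverter crosses its range $2^{N/3-O(1)}$ times during a single ramp. It is also NP-hard to tell whether the plant can run at 99\% of its capacity or more, or cannot exceed 1\%. For a single-phase plant, the same holds under arbitrarily weak nonzero coupling, provided the positive-sequence $r/x$ ratio is below $\sqrt3$. Versions for untransposed lines cover two IEEE benchmark configurations. The hard instances use exponentially small inverter limits, and the problem is tractable if a fixed voltage violation is tolerated.
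\end{abstract}

\section{Introduction}\label{sec:intro}
Solar generation moves the voltages of a distribution feeder throughout the day. Inverters can counteract these changes without communication, each adjusting its reactive injection to the voltage it measures. Their capability is limited though, and active power may have to be curtailed once they saturate. It is natural to expect that more generation pushes voltages up and inverters towards full absorption. The admissible outputs of a plant would then form an interval, whose end is found by bisection.

For single-phase feeders, the equilibrium of local control minimizes a convex cost \cite{FCL13,ZhuLiu,Zhou}. Kekatos, Zhang, Giannakis, and Baldick \cite{KZGB} treated multiphase feeders using the linear model of \cite{GanLow}, and proved that a projected local rule still converges. They also identified a cyclic coupling pattern. A reactive injection lowers the voltage of the preceding phase, whereas its effect on the following phase can have either sign, depending on the line. Cross-phase effects have since been examined by simulation in \cite{Cross}. Optimization with local rules in the loop is commonly posed as a bilevel or mixed-integer program; see \cite{GKC} and its references. These works do not determine how intricately the equilibrium can depend on the output of a single plant.

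Solution paths with exponentially many pieces are known for parametric linear programs \cite{Murty}, the lasso \cite{MairalYu}, and network flows \cite{KlimmWarode}. Bilevel linear programming is NP-hard even with one upper-level variable \cite{SC}. Two ideas are borrowed from this literature: nesting gadgets at separated scales, and encoding many bits in one real number. Those constructions design the matrix or the network of the problem. Here the matrix is prescribed by the feeder, and the instance is encoded in bounds and constant terms. AC feasibility on trees is NP-hard as well \cite{LGV}, but that result relies on nonlinear power flow and on many decision variables.

This work asks how often an inverter can go back and forth while the output of one plant only rises. Three answers are given under the model of Section~\ref{sec:model}. First, the closed loop is monotone if all cross-phase sensitivities are non-positive and the plant alone lowers no voltage (Section~\ref{sec:mono}). Second, under explicit sign conditions, inverters along an unbranched feeder can be made to display the digits of the plant output. This yields exponentially many reversals and makes curtailment NP-hard (Section~\ref{sec:hard}). Third, for transposed lines and a balanced plant the two regimes are complementary, and they are separated by the very sign left undetermined in \cite{KZGB} (Section~\ref{subsec:transposed}). The conditions are evaluated for benchmark lines in Section~\ref{sec:tests}.

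Regarding \emph{notation}, vectors and matrices are boldface, and vector inequalities are entrywise. Symbols $\otimes$, $\odot$, and $^*$ denote the Kronecker product, the entrywise product, and conjugation. Canonical vectors are written $\mb e_i$, and $(x)_+:=\max\{x,0\}$. A real matrix is called positive definite if its symmetric part is. A \emph{node} is a pair $(n,\phi)$ of a bus and a phase $\phi\in\{a,b,c\}$. For a nodal vector $\mb u$, the block of bus $n$ is $\mb u_n$, and $\mb u_n^{ab}$ collects its first two entries.

\section{Feeder and Control Modeling}\label{sec:model}

\subsection{Modeling of Uniform Three-Phase Feeders}
Consider a radial three-phase feeder with substation $0$ and buses $1,\ldots,N$. All feeders in this work are \emph{uniform}: the line feeding bus $n$ has impedance matrix $\ell_n\mb Z$, for a length $\ell_n>0$ and a common symmetric $\mb Z$ with entries $r_{\phi\psi}+jx_{\phi\psi}$. With $\alpha:=e^{-j2\pi/3}$ and $\bm\alpha:=[1~\alpha~\alpha^2]^\top$, define
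\[
\tilde{\mb Z}:=\diag(\bm\alpha^*)\mb Z\diag(\bm\alpha),~~
\mb W:=2\real\tilde{\mb Z},~~
\mb G:=2\imag\tilde{\mb Z}.
\]
Let $D_{nk}$ be the length shared by the paths from the substation to buses $n$ and $k$. Matrix $\mb D^{-1}$ is a reduced graph Laplacian, so it is positive definite with non-positive off-diagonal entries. In the model of \cite{GanLow,KZGB}, the sensitivities of squared voltage magnitudes to active and reactive injections are
\begin{equation}\label{eq:RX}
\mb R=\mb D\otimes\mb W\quad\text{and}\quad\mb X=\mb D\otimes\mb G.
\end{equation}
It is assumed throughout that $\mb G$, and hence $\mb X$, is positive definite. This holds if $\imag\mb Z$ is strictly diagonally dominant with positive diagonal.

For $(\phi,\psi)\in\{(a,b),(b,c),(c,a)\}$, one finds
\begin{equation}\label{eq:signs}
G_{\phi\psi}=-x_{\phi\psi}-\sqrt3\,r_{\phi\psi},\quad
G_{\psi\phi}=-x_{\phi\psi}+\sqrt3\,r_{\phi\psi}.
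\end{equation}
The entries $G_{ab},G_{bc},G_{ca}$ describe the effect of an injection on the preceding phase, and will be termed \emph{backward couplings}. The entries $G_{ba},G_{cb},G_{ac}$ are the \emph{forward couplings}. These are cases (c2) and (c3) of \cite{KZGB}.

\subsection{Modeling of Local Control along a Ramp}
A plant of capacity $\bar p>0$ at bus $k$ injects active power $t\bar p\bm\pi$, where $t\in[0,1]$ is its output level and $\bm\pi\geq\mb 0$ holds its phase shares. A balanced plant has $\bm\pi=\mb 1/3$, and a single-phase plant has $\bm\pi=\mb e_a$. Squared voltages deviate from their substation value by
\begin{equation}\label{eq:model}
\mb u=\hat{\mb u}+t\mb r+\mb X\mb q,\qquad
\mb r:=\bar p\,(\mb D\mb e_k)\otimes(\mb W\bm\pi).
\end{equation}
Here $\mb q$ collects the reactive injections of the regulating inverters, and $\hat{\mb u}$ is due to fixed injections of either sign.

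The inverter at node $i$ has a constant limit $\bar q_i\geq0$, which is zero if there is no inverter. It repeatedly replaces $q_i$ by the projection of $q_i-\mu u_i$ onto $[-\bar q_i,\bar q_i]$. This is the rule of \cite{KZGB} with no reactive power cost, and it converges for small $\mu>0$. Its equilibria are characterized by
\begin{equation}\label{eq:equi}
|q_i|\leq\bar q_i,\qquad q_i=-\bar q_i\operatorname{sign}(u_i)~\text{ if }u_i\neq0.
\end{equation}
An equilibrium exists by Brouwer's theorem. By \eqref{eq:equi}, the differences between two equilibria, at equal or different output levels, satisfy
\begin{equation}\label{eq:passive}
\Delta q_i\,\Delta u_i\leq0\quad\text{for all }i.
\end{equation}
For equal levels this gives $\Delta\mb q^\top\mb X\Delta\mb q\leq0$. Hence the equilibrium $(\mb q(t),\mb u(t))$ is unique.

Given a band $\bar u>0$, the set of \emph{admissible outputs} is
\[
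\mathcal A:=\{t\in[0,1]:\|\mb u(t)\|_\infty\leq\bar u\}
\]
and optimal curtailment amounts to finding $\max\mathcal A$. An inverter with $\bar q_i>0$ \emph{crosses its range} $l$ times if $q_i(t)$ alternates between $\bar q_i$ and $-\bar q_i$ at some levels $t_0<\cdots<t_l$.

\begin{remark}\label{re:pieces}
Assign to each node one of three states: $q_i=\bar q_i$ and $u_i\leq0$; $q_i=-\bar q_i$ and $u_i\geq0$; or $|q_i|\leq\bar q_i$ and $u_i=0$. The admissible pairs $(t,\mb q)$ with given states form a polytope. Thus $\mathcal A$ is a union of at most $3^{3N}$ closed intervals.
\end{remark}

\section{Ramps with a Monotone Response}\label{sec:mono}
Negative cross-phase sensitivities do not by themselves destroy monotonicity. The next result, proved in the Appendix, allows arbitrarily unbalanced loads and inverter placements.

\begin{proposition}\label{pro:mono}
Suppose all off-diagonal entries of $\mb G$ are non-positive and $\mb W\bm\pi\geq\mb 0$. Then, on every uniform feeder and for every plant location, $\mb u(t)$ is non-decreasing and $\mb q(t)$ is non-increasing.
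\end{proposition}

In this regime each inverter crosses its range at most once, and $\mathcal A$ is an interval. If $\mathcal A$ is non-empty, bisection on the upper voltage limits locates $\max\mathcal A$ within $2^{-l}$ using $O(l)$ equilibrium evaluations. The proof also applies to uniform single-phase feeders. It uses the controllers only through \eqref{eq:passive}, so it covers non-increasing Volt/VAR curves as well.

\section{Ramps with an Oscillating Response}\label{sec:hard}

\subsection{Exponentially Many Crossings}
Consider now an unbranched uniform feeder with the plant at bus $1$. Suppose that the backward couplings are negative, and that one of the following holds:

\textbf{(h1)} The forward couplings are all non-positive or all non-negative, and $\bm\omega:=\mb G^{-1}\mb W\bm\pi$ has a positive and a negative entry. Line lengths are arbitrary.

\textbf{(h2)} The forward couplings are all positive, $\mb W\bm\pi\neq\mb 0$, and all lines have the same length.

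\begin{proposition}\label{pro:digits}
Under these assumptions, there is an integer $n_0$, equal to $1$ under (h1) and depending only on $(\mb Z,\bm\pi)$ under (h2), with the following property. Let $m\geq1$, $N\geq n_0+3m+2$, $\bm\nu\in\mathbb Z^m$, and $\bar u>0$. For $\mb s\in\{0,1\}^m$ define
\begin{equation}\label{eq:ts}
t(\mb s):=(1-\varepsilon)\sum_{j=1}^m s_j\varepsilon^{j-1}.
\end{equation}
For every sufficiently small $\varepsilon>0$, there exist a plant capacity, inverter limits, and fixed injections such that:\\
(p1) there are inverters $i_1,\ldots,i_m$ with positive limits such that, at every level $t(\mb s)$, inverter $i_j$ is at its upper limit if $s_j=0$ and at its lower limit if $s_j=1$;\\
(p2) if $\bm\nu^\top\mb s=0$, then $\|\mb u(t(\mb s))\|_\infty<\bar u$; and\\
(p3) every $t\in\mathcal A$ lies within $\varepsilon^m/3$ of some $t(\mb s)$ with $\bm\nu^\top\mb s=0$.
\end{proposition}

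The construction in the Appendix divides the feeder into stages of three lines. Large inverters hold the phase-$c$ voltage at both ends of each stage, and four small inverters act on phases $a$ and $b$. The three negative backward couplings form an odd cycle. This allows the small inverters to cancel a step in $t$ exactly, as seen from downstream, while being strictly saturated both before and after the step. The rest of the feeder thus experiences the same piece of the ramp twice, and each stage doubles the count.

For $\varepsilon\leq1/4$, the levels $t(\mb s)$ increase in the lexicographic order of $\mb s$ and are at least $2\varepsilon^m$ apart. The last digit alternates in this order. Taking $\bm\nu=\mb 0$ gives:

\begin{corollary}\label{co:exp}
Under the assumptions of Proposition~\ref{pro:digits}, let $m=\lfloor(N-n_0-2)/3\rfloor\geq1$. For a suitable capacity, limits, and fixed injections, one inverter crosses its range $2^m-1$ times, and $\mathcal A$ has at least $2^m$ connected components.
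\end{corollary}

By Remark~\ref{re:pieces}, the worst-case number of components is therefore $2^{\Theta(N)}$. The lower bound extends to branched feeders with $N$ replaced by the depth: use a deepest path and place no injections elsewhere.

\begin{remark}
Property (p1) is not caused by linearization. With a balanced substation, no shunts, and wye-connected constant-power injections, \eqref{eq:RX} is the Jacobian of the AC solution at no load. Scale all injections and limits by a small factor. After rescaling, the AC solution near no load tends to \eqref{eq:model} together with its first derivatives. At each $t(\mb s)$, every inverter of the construction is strictly inside its range or has $u_i\neq0$. These finitely many equilibria persist by the implicit function theorem. They remain unique on this solution branch, because the Jacobian in $\mb q$ stays positive definite.
\end{remark}

\subsection{Complexity of Curtailment}
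The vector $\bm\nu$ makes admissibility encode a subset-sum constraint. Because of \eqref{eq:signs}, numerical data are taken in $\mathbb Q(\sqrt3)$ and stored as pairs of rationals.

\begin{proposition}\label{pro:np}
Fix $\mb Z$, $\bm\pi$, and $\bar u$ with rational data, such that the backward couplings are negative and (h1) or (h2) holds. Consider unbranched feeders of unit-length lines with the plant at bus $1$. Given the capacity and the lists of limits and fixed injections, deciding whether $\mathcal A$ meets $[1/2,1]$ is NP-complete. It is NP-hard to distinguish $\max\mathcal A\geq0.99$ from $\max\mathcal A\leq0.01$, even if $0\in\mathcal A$ is guaranteed.
\end{proposition}

Note that $\mb X$ carries no information about the instance other than $N$. Its inverse is block tridiagonal, and its condition number is $O(N^2)$.

\subsection{Transposed Lines}\label{subsec:transposed}
A transposed line has equal self impedances $r_s+jx_s$ and equal mutual impedances $r_m+jx_m$. Assume $0\leq r_m<r_s$ and $0\leq x_m<x_s$, so that $\mb G$ is positive definite.

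\begin{corollary}\label{co:transposed}
For such lines:\\
(i) With a balanced plant and $x_m\geq\sqrt3\,r_m$, Proposition~\ref{pro:mono} applies.\\
(ii) With a balanced plant and $x_m<\sqrt3\,r_m$, the backward couplings are negative and (h2) holds for equal line lengths.\\
(iii) With a single-phase plant, $(r_m,x_m)\neq(0,0)$, and $r_s-r_m<\sqrt3\,(x_s-x_m)$, the backward couplings are negative and (h1) holds.
\end{corollary}

For a balanced plant, the worst-case number of crossings thus jumps from at most one to $2^{\Theta(N)}$ as the angle of the mutual impedance falls below $30^\circ$. In case (iii), any nonzero mutual impedance causes the jump.

\subsection{Finite Resolution}
The instances above involve very small quantities, and this cannot be avoided on well-conditioned feeders. Let $\lambda$ be the least eigenvalue of $(\mb X+\mb X^\top)/2$. Summing \eqref{eq:passive} gives $\lambda\|\Delta\mb q\|_2\leq\|\mb r\|_2|\Delta t|$. Inverter $i$ therefore crosses its range at most $\|\mb r\|_2/(2\lambda\bar q_i)$ times. For equal lines, exponentially many crossings require $\bar q_i/\bar p$ to be exponentially small.

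Moreover, $\mb u(t)$ is Lipschitz with constant $\Lambda:=(1+\|\mb X\|_2/\lambda)\|\mb r\|_2$. If $\mathcal A\neq\emptyset$, testing $\lceil\Lambda/\tau\rceil+1$ equally spaced levels finds a level $t\geq\max\mathcal A$ that violates the band by at most $\tau$. Proposition~\ref{pro:np} is thus a weak hardness result, concerning exact compliance with the band.

\section{Numerical Examples}\label{sec:tests}
The sign conditions are evaluated next for uniform feeders built from two untransposed configurations of the IEEE 13-bus system \cite{Kersting}. Impedances are rounded and given in ohms per mile. The overhead configuration 601 has
\[
\tfrac12\mb G=\begin{bmatrix}
1.018&-0.386&-0.075\\
-0.116&1.048&-0.325\\
-0.349&-0.060&1.035
\end{bmatrix}
\]
and $\tfrac12\mb W\mb 1=[0.26~~0.08~~0.22]^\top$. A balanced plant has a monotone response on this line type. A plant on phase $a$ gives $\bm\omega=[0.23~~{-0.36}~~0.33]^\top$, so (h1) holds. Changing only the connection of the plant moves the problem from Proposition~\ref{pro:mono} to Proposition~\ref{pro:np}.

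The underground configuration 606 has
\[
\tfrac12\mb G=\begin{bmatrix}
0.446&-0.293&0.254\\
0.260&0.404&-0.293\\
-0.240&0.260&0.446
\end{bmatrix}.
\]
Its forward couplings are positive, and the symmetric parts of $\mb G$ and $\mb W$ are strictly diagonally dominant. For equal line lengths, (h2) holds however the plant is connected.

\section{Conclusions}
On linearized uniform three-phase feeders, local voltage regulation has a unique equilibrium, but that equilibrium may depend on one plant's output in an exponentially complicated way. For transposed lines and a balanced plant, the sign of $x_m-\sqrt3\,r_m$ separates a monotone response from NP-hard curtailment. The classification is not complete for general lines and plants. It leaves out forward couplings of mixed signs, and non-positive couplings for which $\mb W\bm\pi$ has mixed signs but $\bm\omega$ does not. The complexity of certifying that \emph{every} output level is admissible also remains open.

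\appendix

\begin{IEEEproof}[Proof of Proposition~\ref{pro:mono}]
The argument is a column-dominance comparison of the kind used for transistor networks \cite{SW}. Set $\mb A:=\mb D^{-1}\otimes\mb I_3$ and $\mb B:=\mb I_N\otimes\mb G$. For $\Delta t>0$, equation \eqref{eq:model} gives
\begin{equation}\label{eq:AB}
\mb A\Delta\mb u-\mb B\Delta\mb q=\bar p\,\Delta t\;\mb e_k\otimes(\mb W\bm\pi)\geq\mb 0.
\end{equation}
A positive definite matrix with non-positive off-diagonal entries is a nonsingular M-matrix, and so it maps some positive vector to a positive vector \cite{BP}. Let $\bm\eta$ be the Kronecker product of such vectors for $\mb D^{-1}$ and $\mb G^\top$. Then $\bm\eta$, $\mb A^\top\bm\eta$, and $\mb B^\top\bm\eta$ are positive.

Let $\mathcal I:=\{i:\Delta u_i<0\text{ or }\Delta q_i>0\}$. By \eqref{eq:passive}, $\Delta u_i\leq0\leq\Delta q_i$ on $\mathcal I$. The reverse inequalities hold off $\mathcal I$. Obtain $\tilde{\bm\eta}$ from $\bm\eta$ by zeroing the entries off $\mathcal I$. Since off-diagonal entries are non-positive, $\mb A^\top\tilde{\bm\eta}$ and $\mb B^\top\tilde{\bm\eta}$ are positive on $\mathcal I$ and non-positive elsewhere. If $\mathcal I\neq\emptyset$, then $\tilde{\bm\eta}^\top(\mb A\Delta\mb u-\mb B\Delta\mb q)<0$, contradicting \eqref{eq:AB}.
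\end{IEEEproof}

\medskip
Proposition~\ref{pro:digits} rests on four lemmas, all under its assumptions. Take $\bar p=1$ for now, and let $d_n:=\ell_1+\cdots+\ell_n$. Then $D_{nk}=d_{\min\{n,k\}}$ and $\mb r_n=d_1\mb W\bm\pi$ for all $n$. Let $\mb S$ be the $2\times2$ Schur complement of $G_{cc}$ in $\mb G$, so that
\begin{equation}\label{eq:schur}
(\mb G\mb w)_c=0\quad\Longrightarrow\quad(\mb G\mb w)^{ab}=\mb S\mb w^{ab}.
\end{equation}
Evaluating $\mb w^\top\mb G\mb w$ on such vectors shows that $\mb S$ is positive definite.

Given a set $\mathcal P$ of nodes, called \emph{clamps}, let $\mb L(t,\mb q)$ be the vector $t\mb r+\mb X(\mb q+\mb q_{\mathcal P})$ that vanishes on $\mathcal P$, with $\mb q_{\mathcal P}$ supported on $\mathcal P$. Principal submatrices of $\mb X$ are invertible. Hence $\mb q_{\mathcal P}$ and $\mb L$ are unique and linear in $(t,\mb q)$.

A \emph{head} is a set of clamps on buses $1,\ldots,n_0$ whose only member at bus $n_0$ is $(n_0,c)$. With only the head clamped, and an injection $\mb y\in\mathbb R^2$ on phases $a,b$ of bus $n_0$, write $\mb L_{n_0}^{ab}=t\bm\xi+\mb T_{n_0}\mb y$. Define
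\[
\mb T_n:=\mb T_{n_0}+(d_n-d_{n_0})\mb S,\qquad n\geq n_0.
\]

\begin{lemma}\label{le:response}
Let $\mathcal P$ consist of a head and any phase-$c$ nodes beyond it. Let $\mb q$ be supported on phases $a,b$ of buses $k\geq n_0$, and let $\mb u=\mb L(t,\mb q)$. At every bus $n\geq n_0$ with $u_n^c=0$,
\begin{equation}\label{eq:response}
\mb u_n^{ab}=t\bm\xi+\sum_{k\geq n_0}\mb T_{\min\{n,k\}}\mb q_k^{ab}.
\end{equation}
If $n'\geq n_0$, $(n',c)\in\mathcal P$, and $\mb q$ vanishes beyond $n'$, then the clamps beyond $n'$ inject nothing and $\mb u_n=\mb u_{n'}$ for $n\geq n'$.
\end{lemma}
\begin{IEEEproof}
Buses $1,\ldots,n_0$ see all downstream injections as if they were made at $n_0$. Those on phase $c$ merge with the injection of the clamp there. Hence $\mb u_{n_0}^{ab}=t\bm\xi+\mb T_{n_0}\sum_k\mb q_k^{ab}$. Further,
\[
\mb u_n-\mb u_{n_0}=\mb G\sum_{k\geq n_0}(d_{\min\{n,k\}}-d_{n_0})(\mb q+\mb q_{\mathcal P})_k
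\]
and \eqref{eq:schur} yields \eqref{eq:response}. For the last claim, drop the clamps beyond $n'$. The resulting voltages are constant from $n'$ on, so they vanish at the dropped clamps. Uniqueness concludes the proof.
\end{IEEEproof}

\begin{lemma}\label{le:head}
After a cyclic relabeling of phases, there is a head such that, for all $n\geq n_0$, matrix $\mb T_n$ is invertible and the two entries of $\mb T_n^{-1}\bm\xi$ have a negative product. Here $n_0=1$ under (h1), and $n_0$ depends only on $(\mb Z,\bm\pi)$ under (h2).
\end{lemma}
\begin{IEEEproof}
Under (h1), relabel so that $\omega_a\omega_b<0$ and clamp $(1,c)$. By \eqref{eq:schur}, $\bm\xi=d_1\mb S\bm\omega^{ab}$ and $\mb T_n=d_n\mb S$, as required.

Under (h2), take the common length as the unit. Clamp one node at each of the buses $1,M,M^2,\ldots$, following the cyclic phase order $a,b,c$ from a starting phase to be chosen. With the first $k$ clamps in place, write the voltage at bus $M^{k-1}$ due to the plant and to an injection $\mb y\in\mathbb R^3$ at that bus as $t\mb x_k+\mb B_k\mb y$. If the $k$-th clamp is on phase $\phi$, then
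\[
[\mb x_k~~\mb B_k]=\Big(\mb I-\frac{\mb A_k\mb e_\phi\mb e_\phi^\top}{(\mb A_k)_{\phi\phi}}\Big)[\mb x_{k-1}~~\mb A_k]
\]
where $\mb x_0=\mb G\bm\omega$, $\mb A_1=\mb G$, and $\mb A_k=\mb B_{k-1}+(M^{k-1}-M^{k-2})\mb G$ for $k\geq2$. By induction, $\mb A_k/M^{k-1}\to\mb G$ as $M\to\infty$ for each fixed $k$. Thus $\mb G^{-1}\mb x_k$ tends to the result of $k$ Gauss--Seidel updates
\[
w_\phi\leftarrow w_\phi-(\mb G\mb w)_\phi/G_{\phi\phi}
\]
started at $\bm\omega$. The successive new entries obey $w_k=\beta_kw_{k-2}-\beta_k'w_{k-1}$. The coefficients $\beta_k,\beta_k'$ have period three, and they are positive by the signs of the couplings. When starting at phase $a$, the initial pair is $(\omega_b,\omega_c)$, and likewise cyclically.

The sequence $(-1)^kw_k$ obeys a recursion with positive coefficients, whose three-step transition matrix is entrywise positive. By Perron's theorem, this sequence is eventually of one strict sign if and only if its initial pair is not orthogonal to the positive left eigenvector. Call an initial pair \emph{exceptional} if $w_k$ does not eventually alternate strictly in sign. For each starting phase, the second entry of an exceptional pair is then determined by the first.

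Suppose the initial pairs were exceptional for all three starting phases. Start at $a$ and obtain $w_1$. Both $(\omega_c,w_1)$ and $(\omega_c,\omega_a)$ are exceptional for the starting phase $b$. So $w_1=\omega_a$, that is, $(\mb G\bm\omega)_a=0$. The same holds for $b$ and $c$, contradicting $\mb W\bm\pi\neq\mb 0$.

One can therefore choose a starting phase, a number $k$ of clamps ending on phase $c$, and a finite $M$, such that entries $a,b$ of $\mb G^{-1}\mb x_k$ have a negative product. These clamps form a head. By \eqref{eq:schur}, the two entries equal $\mb S^{-1}\bm\xi$. Since $\mb T_n/n\to\mb S$, the claimed property holds for all $n$ from some $n_0>M^{k-1}$ on. Add the clamp $(n_0,c)$. By Lemma~\ref{le:response}, the enlarged head has the same $\bm\xi$ and $\mb T_n$.
\end{IEEEproof}

\medskip
Fix this head, set $n_j:=n_0+3j$, and clamp also $(n_j,c)$ for $j=1,\ldots,m$. With $n=n_{j-1}$, \emph{stage} $j$ consists of the nodes
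\[
(n,a),\quad(n,b),\quad(n+1,a),\quad(n+2,b)
\]
numbered $1$ to $4$. For an injection $\bm\delta$ on these nodes, let $\bm\gamma_i:=\delta_i\mb T_k\mb e_\phi\in\mathbb R^2$, where $(k,\phi)$ is node $i$.

\begin{lemma}\label{le:stage}
Each stage supports an injection $\bm\delta$ such that, with $\mb z:=\mb L(1,\bm\delta)$:\\
(s1) $\bm\xi+\sum_i\bm\gamma_i=\mb 0$, and $\mb z$ vanishes at all buses from $n_j$ on;\\
(s2) $\delta_iz_i<0$ at the four nodes; and\\
(s3) no sum of the $\bm\gamma_i$ over a non-empty proper subset of the nodes is a multiple of $\bm\xi$.
\end{lemma}
\begin{IEEEproof}
Let $\bm\kappa:=\mb T_n^{-1}\bm\xi$. Assume $\kappa_a>0>\kappa_b$; otherwise argue with $-\mb r$ and negate the resulting $\bm\delta$. Put $l_k:=d_{n+k}-d_n$. For $P,Q>0$, set $\delta_3:=-P/l_1$, $\delta_4:=Q/l_2$, and
\[
[\delta_1~\delta_2]^\top:=-\bm\kappa-\mb T_n^{-1}(\bm\gamma_3+\bm\gamma_4).
\]
Then (s1) holds by Lemma~\ref{le:response}. Summing voltage drops upstream from $\mb z_{n+3}=\mb 0$ gives, for $k=0,\ldots,3$,
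\[
\mb z_{n+k}=\mb G\begin{bmatrix}
P(1-l_k/l_1)_+\\ -Q(1-l_k/l_2)_+\\ C(1-l_k/l_3)
\end{bmatrix}
\]
where $-C/l_3$ is the injection of the clamp at bus $n+3$. The clamp at bus $n$ forces $C=(|G_{ca}|P+G_{cb}Q)/G_{cc}$. At the four nodes,
\begin{align*}
z_1&=S_{aa}P-S_{ab}Q,\qquad z_2=S_{ba}P-S_{bb}Q,\\
z_3&=|G_{ab}|Q(1-l_1/l_2)+G_{ac}C(1-l_1/l_3),\\
z_4&=-|G_{bc}|C(1-l_2/l_3).
\end{align*}

We first find $(P,Q)$ with $z_1,z_3>0$ and $z_2,z_4<0$. If the forward couplings are non-positive, then $S_{ab},S_{ba}\leq0$, so $z_1>0>z_2$ always holds. Take $Q=1$ and $P=(G_{cc}C-G_{cb})/|G_{ca}|$ with $C>0$ small, which gives $z_3>0>z_4$. If the forward couplings are non-negative, then $C>0$ and $z_3>0>z_4$ always hold. To get $z_1>0>z_2$, take $P/Q$ small if $S_{ab}\leq0$, and large if $S_{ba}\leq0$. Otherwise take $S_{ab}/S_{aa}<P/Q<S_{bb}/S_{ba}$, which is possible because $\det\mb S>0$.

The pairs with these signs form a non-empty open cone. As $(P,Q)\to\mb 0$ in this cone, $(\delta_1,\delta_2)\to-\bm\kappa$. So (s2) holds for small pairs.

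For (s3), let $\chi_i:=\det[\bm\xi~\bm\gamma_i]$. These numbers sum to zero by (s1). By Lemma~\ref{le:head}, each $\chi_i$ is a nonzero constant times $\delta_i$. Choose a ray of the cone on which $\chi_3+\chi_4\neq0$; at most one ray is excluded. On it, take $(P,Q)$ so small that also $|\chi_3|+|\chi_4|<\min\{|\chi_1|,|\chi_2|\}$. A subset containing exactly one of the nodes $1,2$ then has a nonzero sum of $\chi_i$. So do the non-empty subsets of $\{3,4\}$ and their complements.
\end{IEEEproof}

\medskip
For a given stage, $x\in\mathbb R$, and $\bm\sigma\in\mathbb R^4$, define the linear maps
\[
f_i(x,\bm\sigma):=\frac{L_i(x,\bm\delta\odot\bm\sigma)}{z_i},\qquad
\mb g(x,\bm\sigma):=x\bm\xi+\sum_{i=1}^4\sigma_i\bm\gamma_i.
\]
Note that $f_i(1,\mb 1)=1$.

\begin{lemma}\label{le:rigid}
For each stage there are $\bm\theta\in(0,1)^4$ and $\rho>0$ with the following property. Suppose $\bm\sigma\in[0,1]^4$, $\|\mb g(x,\bm\sigma)\|_\infty<\rho$, and $|f_i(x,\bm\sigma)-\theta_i|<\rho$ whenever $0<\sigma_i<1$. Then $\bm\sigma=\mb 0$ or $\bm\sigma=\mb 1$.
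\end{lemma}
\begin{IEEEproof}
Fix a set $\mathcal U\subseteq\{1,\ldots,4\}$ and binary values $\sigma_i$ for $i\notin\mathcal U$, excluding the two cases $\bm\sigma=\mb 0$ and $\bm\sigma=\mb 1$. Consider the linear system in $(x,\bm\sigma_{\mathcal U})$
\begin{equation}\label{eq:system}
\mb g(x,\bm\sigma)=\mb 0,\qquad f_i(x,\bm\sigma)=\theta_i~~(i\in\mathcal U).
\end{equation}
If $\mathcal U=\emptyset$, it is inconsistent by (s3). In each of the other $65$ cases, the equation $\mb g=\mb 0$ has rank two by (s3). Its solutions form an affine space of dimension $|\mathcal U|-1$. So \eqref{eq:system} can be consistent only if $\bm\theta$ lies in a certain hyperplane.

A hyperplane contains at most four points of the form $(\vartheta,\vartheta^2,\vartheta^3,\vartheta^4)$. Hence some $\vartheta\in\{1/262,\ldots,261/262\}$ gives a $\bm\theta$ for which all the systems are inconsistent. The least $\ell_\infty$ residual of an inconsistent linear system is positive. Let $\rho$ be the smallest of these residuals. The claim follows by taking $\mathcal U=\{i:0<\sigma_i<1\}$.
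\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:digits}]
Superscripts indicate stages. At a stage node $i$, the numbers $\delta_i,z_i,\theta_i$ refer to its own stage.

\emph{Constants.} Take one $\rho$ valid for all stages, with $\rho\leq\min\{\theta_i,1-\theta_i\}$ for all $i$. Choose $K\geq1$ such that
\[
\|\mb L(x,\mb q)\|_\infty\leq K\quad\text{and}\quad|L_i(x,\mb q)/z_i|\leq K
\]
at all stage nodes, whenever $|x|\leq1$ and $\mb q$ is supported on stage nodes with $|q_k|\leq|\delta_k|$. In particular, $\|\bm\xi\|_\infty\leq K$ and $|z_i|\leq K$. Let $0<\varepsilon<\rho/(4K)$ and $h_j:=(1-\varepsilon)\varepsilon^{j-1}$. It suffices to treat $\bar u=3K$, because scaling the capacity, limits, and fixed injections scales $\mb u(t)$ by the same factor.

Let $\bm\xi^\perp:=[-\xi_b~\xi_a]^\top$. Let $\bm\psi^j$ be the injection $\mb T_{n_{j-1}}^{-1}\bm\xi^\perp$ at nodes $1,2$ of stage $j$. Choose $0<\zeta\leq\varepsilon h_m$ so that $\zeta|\nu_j\psi_i^j|\leq\varepsilon h_m|\delta_i|$ for all $i,j$. Define
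\[
\mb d:=\sum_{j=1}^m\big(h_j\bm\delta^j+\zeta\nu_j\bm\psi^j\big),\qquad
\eta:=\zeta\|\bm\xi\|_\infty/5.
\]
In the rest of this proof, $d_i$ denotes the entry of $\mb d$ at stage node $i$. It has the sign of $\delta_i$, and $|d_i|\leq|\delta_i|$.

\emph{The instance.} Give stage node $i$ the limit $|d_i|/2$ and the fixed reactive injection $d_i/2$. Write its inverter output as $d_i(\sigma_i-\frac12)$ with $\sigma_i\in[0,1]$, so that its net injection is $d_i\sigma_i$. Add the fixed reactive injections $\mb X^{-1}\mb o$, where the offset $\mb o$ equals
\begin{itemize}
\item $-h_j\theta_iz_i$ at node $i$ of stage $j$;
\item $\bar u-\eta$ on all phases of bus $n_m+1$;
\item $-(\bar u-\eta)$ on all phases of bus $n_m+2$;
\end{itemize}
and zero elsewhere. Give each clamp a limit exceeding the magnitude of its injection in $\mb L(t,\mb d\odot\bm\sigma)$ for all $t\in[0,1]$ and $\bm\sigma\in[0,1]^{4m}$. All other limits are zero.

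The equilibrium then satisfies
\begin{equation}\label{eq:reduced}
\mb u=\mb o+\mb L(t,\mb d\odot\bm\sigma).
\end{equation}
Indeed, by Brouwer's theorem some $\bm\sigma$ satisfies \eqref{eq:equi} at the stage nodes when $\mb u$ is given by \eqref{eq:reduced}. The clamps have $u_i=0$ and respect their limits, so this is the unique equilibrium. By Lemma~\ref{le:response}, $\mb L(t,\mb d\odot\bm\sigma)$ has a common value $[\mb y^\top~0]^\top$ at all buses from $n_m$ on. If $\bm\sigma^j=s_j\mb 1$ for all $j$, then
\begin{equation}\label{eq:terminal}
\mb y=(t-t(\mb s))\,\bm\xi+\zeta(\bm\nu^\top\mb s)\,\bm\xi^\perp.
\end{equation}

\emph{Isolating a stage.} Suppose $\bm\sigma^k=s_k\mb 1$ with $s_k\in\{0,1\}$ for all $k<j$. Put $x:=(t-\sum_{k<j}h_ks_k)/h_j$. Then
\begin{align*}
(t,\mb d\odot\bm\sigma)={}&\sum_{k<j}h_ks_k\,(1,\bm\delta^k)\\
&+h_j\,(x,\bm\delta^j\odot\bm\sigma^j)+(0,\mb q')
\end{align*}
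where $\mb q'$ collects the later stages and all $\bm\psi$ terms. It satisfies $|q_i'|\leq2\varepsilon h_j|\delta_i|$. By (s1), the first sum causes no voltage at buses from $n_{j-1}$ on. Therefore, at the nodes $i$ of stage $j$,
\begin{subequations}\label{eq:iso}
\begin{align}
\big|u_i/(h_jz_i)-f_i(x,\bm\sigma^j)+\theta_i\big|&\leq2K\varepsilon\label{eq:iso1}\\
\big\|\mb y/h_j-\mb g^j(x,\bm\sigma^j)\big\|_\infty&\leq2K\varepsilon.\label{eq:iso2}
\end{align}
\end{subequations}

\emph{Property (p1).} Take $t=t(\mb s)$ and try $\bm\sigma^j=s_j\mb 1$ for all $j$. At stage $j$ one has $|x-s_j|\leq2\varepsilon$, so $|f_i(x,s_j\mb 1)-s_j|\leq2K\varepsilon$. By \eqref{eq:iso1}, $u_i/(h_jz_i)$ is within $4K\varepsilon<\rho$ of $s_j-\theta_i$. It is thus positive if $s_j=1$ and negative if $s_j=0$. By (s2), $u_i$ and the saturated output $d_i(s_j-\frac12)$ have opposite signs. So \eqref{eq:equi} holds, and the trial point is the equilibrium. For $i_j$, take the one of nodes $3,4$ of stage $j$ with $\delta_i<0$.

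\emph{Property (p2).} Outside buses $n_m+1$ and $n_m+2$, \eqref{eq:reduced} gives $|u_i|\leq2K<\bar u$. If $t=t(\mb s)$ and $\bm\nu^\top\mb s=0$, then $\mb y=\mb 0$ by \eqref{eq:terminal}. On those two buses, $|u_i|=\bar u-\eta$.

\emph{Property (p3).} Let $t\in\mathcal A$. The band at buses $n_m+1$ and $n_m+2$ forces $\|\mb y\|_\infty\leq\eta\leq K\varepsilon h_m$. Suppose that $\bm\sigma^k\in\{\mb 0,\mb 1\}$ for all $k<j$. Then \eqref{eq:iso2} gives $\|\mb g^j(x,\bm\sigma^j)\|_\infty\leq3K\varepsilon<\rho$. If $0<\sigma_i<1$ at a node of stage $j$, then $u_i=0$, and \eqref{eq:iso1} gives $|f_i-\theta_i|<\rho$. Lemma~\ref{le:rigid} shows that $\bm\sigma^j\in\{\mb 0,\mb 1\}$.

By induction, \eqref{eq:terminal} holds for some $\mb s\in\{0,1\}^m$. Vectors $\bm\xi$ and $\bm\xi^\perp$ are orthogonal and equally long, while $\|\mb y\|_2\leq\sqrt2\,\eta<\zeta\|\bm\xi\|_2/3$. Hence $|t-t(\mb s)|<\zeta/3\leq\varepsilon^m/3$ and $|\bm\nu^\top\mb s|<1/3$. Being an integer, $\bm\nu^\top\mb s$ is zero.
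\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:np}]
Intersect the polytopes of Remark~\ref{re:pieces} with $t\geq1/2$. A vertex of one of them has polynomial size and certifies a positive answer. The problem is thus in NP.

Given positive integers $B,c_1,\ldots,c_{m-1}$, it is NP-complete to decide whether some of the $c_j$ sum to $B$ \cite{GJ}. Apply Proposition~\ref{pro:digits} with $\bm\nu=(-B,c_1,\ldots,c_{m-1})$, $N=n_0+3m+2$, and $\varepsilon\leq0.01$. By (p2), $0\in\mathcal A$. If a suitable subset exists, some solution of $\bm\nu^\top\mb s=0$ has $s_1=1$, and $\max\mathcal A\geq1-\varepsilon$. Otherwise $\mb s=\mb 0$ is the only solution, and $\max\mathcal A\leq\varepsilon$ by (p3).

The instance is built in polynomial time. The head is fixed, and the matrix of $\mb L$ is found by Gaussian elimination over $\mathbb Q(\sqrt3)$. For unit lengths, the cone in Lemma~\ref{le:stage} is the same for all stages, so one of two fixed rays can be used. The scale along that ray is set by a bounded number of linear inequalities. Lemma~\ref{le:rigid} requires a bounded number of linear programs of bounded dimension. Stages are computed independently of each other. The constant $K$ and the clamp limits follow from absolute row sums. Finally, $\varepsilon$, its first $m$ powers, and $\zeta$ can be taken of polynomial size.
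\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{co:transposed}]
Let $r_1:=r_s-r_m$, $x_1:=x_s-x_m$, and $z_m:=r_m+jx_m$. Then $\tilde{\mb Z}=(r_1+jx_1)\mb I+z_m\bm\alpha^*\bm\alpha^\top$. Since $\bm\alpha^\top\mb 1=0$, it holds that $\mb W\mb 1=2r_1\mb 1$. Claims (i) and (ii) follow from \eqref{eq:signs}.

For (iii), the backward couplings are negative and the forward ones are equal. Using also $\bm\alpha^\top\bm\alpha=0$, one finds
\[
\bm\alpha^\top\mb W=(2r_1+3z_m)\bm\alpha^\top,\quad
\bm\alpha^\top\mb G=(2x_1-3jz_m)\bm\alpha^\top.
\]
Multiplying $\mb G\bm\omega=\mb W\mb e_a$ by $\mb 1^\top$ gives $\mb 1^\top\bm\omega=r_1/x_1$, so $\bm\omega$ has a positive entry. Multiplying it by $\bm\alpha^\top$ gives $\bm\alpha^\top\bm\omega$, and the difference of the two is
\[
(\alpha-1)\omega_b+(\alpha^2-1)\omega_c=\frac{3(x_1+jr_1)}{x_1\,(2x_1/z_m-3j)}.
\]
The numerator has argument in $(0^\circ,60^\circ)$, and the denominator in $[-90^\circ,0^\circ)$. The right side is therefore nonzero with argument in $(0^\circ,150^\circ)$. If $\omega_b,\omega_c\geq0$, the left side would be zero or have argument in $[150^\circ,210^\circ]$. So $\bm\omega$ has a negative entry too.
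\end{IEEEproof}

\end{document}
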